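# NEAREST NEIGHBOR CLASSIFICATION WITHOUT INDEPENDENCE BETWEEN CLASSES

Claude

*Autonomous unpublished manuscript*

Holst and Irle showed that dependence among the training labels does not affect the asymptotic nearest neighbor risk, provided that the class frequencies converge and the patterns have densities and are independent given the labels. We ask what remains when the patterns of each single class are i.i.d. but different classes may be coupled. We work with Euclidean distance in $\mathbb R^d$, Lebesgue densities and distinct patterns. As the Bayes risk $R^*$ tends to $0$, the worst upper limit of the 1-NN risk is asymptotic to $2^{-d}R^*\log(1/R^*)$, and the worst lower limit is smaller by the factor $e$. Hence the Cover–Hart inequality fails with every constant. For stationary sequences the logarithm can occur in the upper limit but not in the lower one. In the opposite direction, for $d\ge2$ and two classes with constant noise level $\eta\to0$, the least lower limit exceeds $R^*$ by $(c_d+o(1))\eta^{1+1/d}(\log(1/\eta))^{1/d-1}$, with $c_d$ explicit.

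*AMS subject classifications.* Primary 62H30; secondary 62G20, 60D05.

*Key words and phrases.* Nearest neighbor classification, asymptotic risk, coupling, Voronoi cell.

## 1. Introduction and model

A pattern $X\in\mathbb R^d$ is to be assigned its class $Y\in\{1,\dots,m\}$. Class $y$ has probability $\pi_y$, and its pattern distribution $Q_y$ is assumed throughout to have a Lebesgue density $f_y$. Put $g_y=\pi_yf_y$, $g=\sum_yg_y$ and $g_*=\max_yg_y$. Let $y^*(x)$ be the first class attaining this maximum, the *Bayes class* at $x$. The Bayes risk is $R^*=\int(g-g_*)$. For two classes we call $\min(g_1,g_2)/g$ the *noise level*.

We write $|A|$ for Lebesgue measure, $B(x,r)$ for the open Euclidean ball and $\kappa=|B(0,1)|$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

**1.1. *Nearest neighbor classification.*** A training sequence $(X_n,Y_n)_{n\ge1}$, independent of $(X,Y)$, is given. The $k$-NN decision $\hat Y_{k,n}(x)$ is the most frequent class among the $k$ patterns from $X_1,\dots,X_n$ closest to $x$. We only use $k=1$, or $m=2$ and odd $k$, so votes are never tied. The risk is
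$$R_{k,n}=P(\hat Y_{k,n}(X)\ne Y).$$
For i.i.d. training pairs it converges, and
$$\lim_nR_{1,n}\le2R^*;\tag{1.1}$$
see Cover and Hart (1967), Stone (1977) and Devroye (1981). At constant noise level $\eta$ the limit is $2\eta(1-\eta)$ in every dimension.

**1.2. *The asymptotic risk under conditional independence.*** Holst and Irle (2001) replaced the i.i.d. assumption by three conditions.

(a) $0<\pi_y<1$ for all $y$.

(b) Given the whole class sequence, the $X_n$ are independent with laws $Q_{Y_n}$.

(c) For each $y$, $n^{-1}\#\{i\le n:Y_i=y\}\to\pi_y$ in probability.

**THEOREM 1.1** [Holst and Irle (2001), Theorem 2.1]. *Under* (a)–(c), *with Lebesgue densities, $R_{k,n}$ has the same limit as for i.i.d. training pairs.*

Condition (c) asks very little, so any substantial improvement must weaken (b). That condition makes two demands: each class supplies an i.i.d. sample, and these samples are mutually independent. The second is lost, for instance, when examples of one class are selected by comparison with those of another. No examination of a single class can detect this. We therefore drop the second demand and keep the first.

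**1.3. *Classwise independent models.*** A *classwise independent model* (CWIM) satisfies (a), (c) and the following two conditions.

(b′) For each $y$ separately, given the whole class sequence, the patterns $X_n$ with $Y_n=y$ are i.i.d. with law $Q_y$.

(d) The patterns $X_n$ are almost surely distinct.

Both follow from (b). By (d), equal distances occur only for a null set of $x$, so none of the effects below comes from tie-breaking.

In Section 2 we show that (1.1) fails for CWIMs, whatever constant replaces 2. As $R^*\to0$, the largest values of $\limsup R_{1,n}$ and $\liminf R_{1,n}$ are asymptotic to
$$2^{-d}R^*\log(1/R^*)\qquad\text{and}\qquad e^{-1}2^{-d}R^*\log(1/R^*).$$
We also treat two-class $k$-NN rules and stationary sequences, there without sharp constants. In Section 3 we ask how much a favorable coupling can gain. For two classes, $d\ge2$ and small constant noise, it can remove most of the excess risk along a subsequence, but not all of it. We find the exact asymptotics of the remainder.

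To our knowledge, earlier extensions go in other directions. Ryabko (2006) retains conditional independence, relaxes (c), and proves consistency when the class is a function of the pattern. Kulkarni and Posner (1995) take the classes to be independent given the patterns. Blanchard (2022) and Dasgupta and So (2024) give negative and positive results on online consistency without noise. Gao, Hou and Lin (2026) study nearest neighbor distances under mixing.

Placing points so as to capture Voronoi volume is the theme of the one-round Voronoi game of Cheong, Har-Peled, Linial and Matoušek (2004) and of the insertion attacks of Vartanian, Rosenbaum and Alfeld (2023). There the inserted points need not form an i.i.d. sample. The factor $2^d$, and the comparison of a large cell with the empty region around it, are familiar from Hug, Reitzner and Schneider (2004). Extreme cells of a Poisson process are studied by Calka and Chenavier (2014). In Section 3, by contrast, the nucleus of the cell is placed optimally after the process has been seen.

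## 2. Models with large risk

We begin with two reductions, one for general bounds and one for examples. For $W=[-T,T]^d$ put
$$w_{N,n}(x)=\frac1{|W|}\int_WP\bigl(\hat Y_{k,N}(x+n^{-1/d}u)\ne y^*(x)\bigr)\,du.$$

**LEMMA 2.1.** *Consider a CWIM and let $n\to\infty$.*

(i) *Uniformly in $N$, $R_{k,N}-R^*\le\int g_*w_{N,n}+o(1)$. If $m=2$, then $R_{k,N}-R^*=\int|g_1-g_2|\,w_{N,n}+o(1)$.*

(ii) *For almost every $x$, every class $y$ and all $0=t_0<\dots<t_q$, the $q$ point sets*
$$\{n^{1/d}(X_i-x):Y_i=y,\ t_{l-1}n<i\le t_ln\}$$
*converge jointly, in total variation on bounded regions, to independent Poisson processes with intensities $(t_l-t_{l-1})g_y(x)$. Expected counts in bounded regions converge as well.*

**PROOF.** For every $h$,
$$R_{k,N}=\int\sum_yP(\hat Y_{k,N}(x+h)=y)\,(g-g_y)(x+h)\,dx.$$
Translation is continuous in $L^1$, so the last factor may be replaced by $(g-g_y)(x)$ as $h\to0$. Subtracting $R^*$ and averaging over $h\in n^{-1/d}W$ gives (i).

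For (ii), let $x$ be a Lebesgue point of every $f_y$. Then $f_y(x+n^{-1/d}\,\cdot)\to f_y(x)$ locally in $L^1$. Given the classes, the $q$ sets are independent binomial processes by (b′). By (c), their sizes divided by $n$ tend in probability to $(t_l-t_{l-1})\pi_y$. The Poisson limit of the binomial law gives the assertion. □

By the *local picture* at $x$, where $g(x)>0$, we mean these coordinates magnified further by $g_*(x)^{1/d}$, with time measured in units of $n$. Patterns of class $y^*(x)$ then have limiting intensity 1 per unit time. The others, called *foreign*, have total intensity $\varepsilon(x)=(g-g_*)(x)/g_*(x)$, and $\int g_*(x)\varepsilon(x)\,dx=R^*$. A location is *lost* if the decision there differs from $y^*(x)$. By Lemma 2.1(i) and Fatou's lemma, bounds on the risk follow from bounds on the expected lost fraction of a cube, where first $n$ and then the cube tend to infinity.

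All our examples use the *flat model*: $m=2$, $\pi_2=\eta<1/2$, and $Q_1=Q_2$ uniform on $[0,1]^d$. Here $R^*=\eta$. We write
$$\varepsilon=\eta/(1-\eta),\qquad L=\log(1/\varepsilon).$$
Let $\xi=(\xi_i)$ and $\zeta=(\zeta_i)$ each be an i.i.d. uniform sequence, coupled so that all points are distinct. Take any class sequence satisfying (c), independent of $(\xi,\zeta)$. Using $\xi_i$ at the $i$th occurrence of class 1 and $\zeta_i$ at the $i$th occurrence of class 2 gives a CWIM. Let $\Lambda_k(N)$ be the expected volume in $[0,1]^d$ assigned to class 2 by the $k$-NN rule based on $\xi_1,\dots,\xi_N$ and $\zeta_1,\dots,\zeta_{\lfloor\varepsilon N\rfloor}$.

**LEMMA 2.2.** *Adding or deleting $o_P(N)$ points changes this expected volume by $o(1)$. In particular,*
$$R_{k,n}=\eta+(1-2\eta)\Lambda_k(\lfloor(1-\eta)n\rfloor)+o(1).$$

**PROOF.** The decision at $x$ is unchanged if $B(x,AN^{-1/d})$ contains at least $k$ of $\xi_1,\dots,\xi_N$ and no added or deleted point. The first requirement fails with arbitrarily small probability when $A$ is large. For fixed $A$, the second fails on a set of volume $o_P(1)$. The formula now follows from (c). □

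The next lemma places most of the $\zeta_i$ at the centers of large holes of $\xi$, while keeping $\zeta$ exactly i.i.d.

**LEMMA 2.3.** *Fix $0<\delta\le1/10$ and let $\varepsilon$ be sufficiently small, depending on $d$ and $\delta$. Given integers $N_i\ge i/(2\varepsilon)$, define $r_i$ by $\kappa r_i^dN_i=(1-\delta)L$. There are a coupling of $\xi$ and $\zeta$ with distinct points, and events $E_i$, such that for all $i$:*

(i) *on $E_i$, the ball $B(\zeta_i,r_i)$ contains none of $\xi_1,\dots,\xi_{N_i}$;*

(ii) *$P(E_i)\ge1-5\delta$;*

(iii) *$(\zeta_l)_{l>i}$ is independent of $(\zeta_l,1_{E_l})_{l\le i}$.*

**PROOF.** Regard the cube as a torus. Let $H_i$ be the set of $z$ for which $B(z,r_i)$ misses $\xi_1,\dots,\xi_{N_i}$. Since $\kappa r_i^d\le2\varepsilon L$, for small $\varepsilon$ we have $r_i\le1/4$ and
$$p_i:=E|H_i|=(1-\kappa r_i^d)^{N_i}\ge\varepsilon^{1-\delta}/2.$$
Any $j$ disjoint balls of radius $r_i$ are all empty with probability at most $p_i^j$. Hence $\operatorname{Var}|H_i|\le p_i\kappa(2r_i)^d$, and
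$$P(|H_i|<(1-\delta)p_i)\le C\delta^{-2}\varepsilon^\delta L\le\delta.\tag{2.1}$$

Take a cubic lattice $G$ in the torus with spacing at least $2r_i$ and $K\ge(4r_i)^{-d}$ points. For a Borel set $A$, a shift $z$ and $\theta>0$, the same bound on disjoint balls gives
$$E\exp\bigl\{\theta\,\#(H_i\cap A\cap(z+G))-(e^\theta-1)p_i\,\#(A\cap(z+G))\bigr\}\le1.$$
Average over $z$. By Jensen's inequality the two counts may be replaced by $K|H_i\cap A|$ and $K|A|$. With $\theta=\delta/2$, Markov's inequality yields
$$P\bigl(|H_i\cap A|>p_i(|A|+\delta)\bigr)\le e^{-\delta^2p_iK/4}\le\exp(-c\delta^2i\,\varepsilon^{-\delta}/L).\tag{2.2}$$

Given $\xi$, draw independent proposals $Z_i$. If $|H_i|\ge(1-\delta)p_i$, let $Z_i$ be uniform on $H_i$. Otherwise let $Z_i$ be an extra symbol $\partial$. Let $\nu$ be the average of the uniform law and the point mass at $\partial$. The law of $Z_i$ given $\xi$ is at most $(8/\varepsilon)\nu$, so
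$$\operatorname{Law}(\xi,Z_1,\dots,Z_{i-1})\le(8/\varepsilon)^{i-1}\operatorname{Law}(\xi)\otimes\nu^{\otimes(i-1)}.$$
Consequently, even if $A$ depends on $Z_1,\dots,Z_{i-1}$, the event in (2.2) has probability at most
$$(8/\varepsilon)^{i}\exp(-c\delta^2i\,\varepsilon^{-\delta}/L)\le\delta.$$

Apply this to the set $A_i$ on which the conditional density of $Z_i$, given $Z_1,\dots,Z_{i-1}$, exceeds 1. Off that event,
$$P(Z_i\in A_i\mid\xi,Z_1,\dots,Z_{i-1})\le\frac{|A_i|+\delta}{1-\delta}\le|A_i|+3\delta.$$
The expected total variation distance between the law of $Z_i$ given $Z_1,\dots,Z_{i-1}$ and the uniform law is therefore, by (2.1),
$$P(Z_i=\partial)+P(Z_i\in A_i)-E|A_i|\le5\delta.$$

Obtain $\zeta_i$ from $Z_i$ by maximal coupling of these two laws, using fresh randomness $U_i$, and put $E_i=\{\zeta_i=Z_i\}$. Then $\zeta_i$ is uniform and independent of $(Z_l,U_l)_{l<i}$. So $\zeta$ is i.i.d. and (i)–(iii) hold. Given $\xi$, each $\zeta_i$ has a density, so the points are distinct. □

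We shall use the lemma as follows. Let $I$ be a finite set of indices with $N_i\ge N$, choose $r_i'\le r_i/2$, and put $s=\sum_{i\in I}\kappa(r_i')^d$. Let $U$ be the union of the balls $B(\zeta_i,r_i')$ over those $i\in I$ for which $E_i$ occurs, restricted to the points of the cube at distance more than $\max_Ir_i$ from its boundary. Each point of $U$ is closer to some $\zeta_i$, $i\in I$, than to any of $\xi_1,\dots,\xi_N$ or to the boundary. The $\zeta_i$ are independent and uniform, so Bonferroni's inequality on the torus gives
$$E|U|\ge(1-5\delta)s-s^2-C(L/N)^{1/d}.\tag{2.3}$$

**THEOREM 2.1.** *Fix $d\ge1$. Take suprema over all CWIMs in $\mathbb R^d$, with any number of classes, such that $R^*\le t$. As $t\to0$,*
$$\sup\ \limsup_nR_{1,n}\sim2^{-d}\,t\log\frac1t,\qquad\sup\ \liminf_nR_{1,n}\sim\frac{2^{-d}}e\,t\log\frac1t.$$
*Both are attained asymptotically in the flat model, with any prescribed class sequence satisfying* (c).

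**PROOF.** *The examples.* Take $\eta=t$ and $r_i'=r_i/2$. First let $N_i$ be the least factorial not below $i/\varepsilon$. For $N=l!$ and $I=\{i:\varepsilon(l-1)!<i\le\varepsilon l!\}$ we get
$$s\to(1-\delta)2^{-d}\varepsilon L\qquad(l\to\infty).$$
Next let $N_i=\lceil ei/\varepsilon\rceil$. For every $N$ we may take $I=\{i:\varepsilon N/e\le i\le\varepsilon N\}$, and then
$$s=(1-\delta)2^{-d}L\sum_{i\in I}N_i^{-1}\to(1-\delta)2^{-d}\varepsilon L/e\qquad(N\to\infty).$$
Since $\varepsilon L\sim t\log(1/t)\to0$ and $\delta$ is arbitrary, (2.3) and Lemma 2.2 give both lower bounds.

*The upper bounds.* Fix $0<\delta<1$ and $0=t_0<\dots<t_q$, and put
$$\sigma=\sum_{l=1}^q(t_l-t_{l-1})\max_{l\le i\le q}\frac{i-l+1}{t_i}.$$
We claim that for every CWIM and every $L>0$,
$$\limsup_n\sum_{l=1}^q\bigl(R_{1,\lfloor t_ln\rfloor}-R^*\bigr)\le(1+\delta)2^{-d}\sigma LR^*+C'e^{-L},\tag{2.4}$$
where $C'$ depends only on $d$, $\delta$ and the $t_l$.

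In the local picture, let $\Pi_l$ consist of the Bayes class patterns up to time $t_l$. Define $\rho$ by $\kappa\rho^dt_1=2L$, and take a grid of cubes of side $h\rho$. Call $u$ *bad* if there are unions $G_1,\dots,G_q$ of grid cubes inside $B(u,3\rho)$ such that each $G_l$ misses $\Pi_l\setminus\Pi_{l-1}$ and $\sum_l(t_l-t_{l-1})|G_l|\ge L$. Otherwise call $u$ *good*. The number of possible $q$-tuples is bounded in terms of $d,h,q$. By Lemma 2.1(ii), the upper limit of $P(u\text{ bad})$ is at most this number times $e^{-L}$.

The grid cubes inside a convex subset of $B(u,3\rho)$ cover all of it except a volume $Ch\rho^d$. Choose $h$, independently of $L$, so that $t_qCh\rho^d\le\delta L$. If $u$ is good, any convex sets $D_l\subset B(u,3\rho)$ with $D_l\cap\Pi_l=\emptyset$ then satisfy
$$\sum_l(t_l-t_{l-1})|D_l|\le(1+\delta)L.\tag{2.5}$$
In particular, $B(u,\rho)$ meets $\Pi_1$.

For a foreign pattern $z$ put
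$$C_l(z)=\{u\in B(z,\rho):\|u-z\|<\operatorname{dist}(u,\Pi_l)\},\qquad V_l=|C_l(z)|.$$
These sets are convex and decrease with $l$. The dilate $2C_l(z)-z$ misses $\Pi_l$, because the midpoint of $z$ and a point of $\Pi_l$ cannot lie in $C_l(z)$. If $z$ is within $\rho$ of a good point, (2.5) applies to these dilates. With $V_{q+1}=0$ it reads
$$\sum_it_i(V_i-V_{i+1})\le(1+\delta)2^{-d}L.$$
Therefore
$$\sum_{i\ge l}V_i=\sum_{i\ge l}(i-l+1)(V_i-V_{i+1})\le(1+\delta)2^{-d}L\max_{i\ge l}\frac{i-l+1}{t_i}.$$
Apart from a null set, a good point lost at time $t_i$ lies in $C_i(z)$ for a foreign $z$ that arrived by time $t_i$. Foreign patterns arriving in $(t_{l-1},t_l]$ have intensity $(t_l-t_{l-1})\varepsilon(x)$. Summing over them, adding the bad points and integrating against $g_*$ proves (2.4).

Now take $L=\log(1/t)$. For $q=1$ and $t_1=1$ we have $\sigma=1$, which bounds the upper limit. For $t_l=a^l$, $1\le l\le q$, with $a>1$, each term of $\sigma$ after the first is at most
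$$(a-1)\sup_{j\ge1}ja^{-j}\le\frac{a-1}{e\log a},$$
and the first is bounded in $q$. So $\sigma/q\le e^{-1}+\delta$ for $a$ near 1 and $q$ large. The left side of (2.4) is at least $q(\liminf R_{1,n}-R^*)$, which bounds the lower limit. □

For two classes, $k=2j-1$ and noise level at most $\eta$, the limiting excess risk in Theorem 1.1 is $O(\eta^j)$. Coupling costs one logarithm for each vote needed to win.

**THEOREM 2.2.** *Let $k=2j-1$. There are $c,C>0$, depending on $d$ and $k$, such that the following holds for small $\eta$. Every two-class CWIM with noise level at most $\eta$ satisfies*
$$\limsup_nR_{k,n}-R^*\le C\bigl(\eta\log(1/\eta)\bigr)^j.$$
*Some CWIM in the flat model satisfies $\liminf_nR_{k,n}-R^*\ge c(\eta\log(1/\eta))^j$.*

**PROOF.** In the local picture, $u$ can be lost only if the ball of volume $jL$ around it contains fewer than $j$ Bayes class patterns or at least $j$ foreign ones. The limiting probabilities are $O(\varepsilon^jL^{j-1})$ and $O((\varepsilon L)^j)$.

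For the example, use Lemma 2.3 with $\delta=1/10$ and $N_i=\lceil ei/\varepsilon\rceil$. Take $I=\{i:\varepsilon N/e\le i\le\varepsilon N/2\}$ and the common radius $r'=\min_Ir_i/2$. By (2.3), $E|U|\ge c\varepsilon L$ for large $N$. If $x\in U$, then $B(x,r')$ contains some $\zeta_i$ with $i\in I$ and none of $\xi_1,\dots,\xi_N$. With probability at least $c(\varepsilon L)^{j-1}$ this ball contains at least $j-1$ of the points $\zeta_l$, $\varepsilon N/2<l\le\varepsilon N$. By Lemma 2.3(iii), that event is independent of $U$. When both occur, $x$ is assigned class 2. Lemma 2.2 completes the proof. □

Like Theorem 1.1, these results do not assume stationarity. That assumption changes the order of the lower limit, but not of the upper one.

**THEOREM 2.3.** (i) *For all small $\eta$, the flat model has a stationary ergodic CWIM, with i.i.d. classes, such that*
$$\limsup_nR_{1,n}\ge2^{-d-3}\eta\log(1/\eta).$$

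(ii) *Every stationary CWIM in $\mathbb R^d$ satisfies $\liminf_nR_{1,n}\le CR^*$, where $C$ depends only on $d$.*

**PROOF.** (i) Take i.i.d. classes indexed by $\mathbb Z$. We use the standard device of blocks with random offsets. Choose primes $P_1<P_2<\cdots$ and dyadic side lengths $1=h_0>h_1>\cdots$ in the order $P_1,h_1,P_2,\dots$, as specified below.

Before stage $l$, every index holds a dyadic subcube of $[0,1]^d$ of side $h_{l-1}$. Cut $\mathbb Z$ into blocks of length $P_l$, with an independent uniform offset. A *group* consists of the indices of one block that hold the same cube. Suppose it has $N$ indices of class 1 and $M$ of class 2. If $1\le M\le2\varepsilon N$, give them provisional positions in their cube, in chronological order, by a rescaled copy of Lemma 2.3 with $N_i=N$ for $i\le M$. Otherwise give them independent uniform positions. Different groups use independent randomness. Each index then holds the cube of side $h_l$ containing its provisional position. Let $X_n$ be the limit of the cubes held by $n$.

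Given the classes, the offsets and the earlier stages, the provisional positions of either class are independent and uniform in their cubes. Induction gives (b′). Each stage uses finitely many couplings. So for small $h_l$ it separates any two given indices with conditional probability at least $1/2$, which gives (d). The sequence is a factor of the product of an i.i.d. process with the ergodic rotation of $\prod_l\mathbb Z/P_l\mathbb Z$. It is therefore stationary and ergodic.

Let $n=\lfloor P_l/2\rfloor$. With probability at least $1/2$, the indices $1,\dots,n$ lie in one block. Condition on such an offset. If $P_l$ is large, the law of large numbers applied to each class shows the following with probability close to 1. Every group of that block has $N$ large and $M/N$ close to $\varepsilon$, and about half of its class 2 indices lie in $[1,n]$. Apply (2.3) to those indices with $r_i'=r_i/2$. Then $s$ is close to $(1-\delta)2^{-d}\varepsilon L/2$.

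Thus the expected volume strictly closer to the provisional positions of class 2 in $[1,n]$ than to those of class 1 is at least
$$\bigl(1/4-O(\delta)-O(\varepsilon L)\bigr)2^{-d}\varepsilon L.$$
Choose $h_l$ so small that moving each point by at most $\sqrt d\,h_l$ reduces this by at most $1/l$. Taking $\delta$ and then $\eta$ small proves (i).

(ii) Fix $q\ge1$ and work in the local picture. For a dyadic time interval $J\subset(0,2^q]$ of length $|J|\ge1$, let $\Pi_J$ be the Bayes class patterns arriving in $J$. Tile space by cubes $K$ of volume $2^{-q}$. Let $r_J(K)$ be the supremum of the radii of balls that meet $K$ and miss $\Pi_J$.

If $r_J(K)>r\ge|J|^{-1/d}$, one of a bounded number of fixed cubes of volume $cr^d$ is empty. In the Poisson limit, therefore, $P(|J|r_J(K)^d>s)\le Ce^{-cs}$. For a unit interval $J_0$ with dyadic ancestors $J_0\subset\dots\subset J_q$, put
$$\Sigma(J_0,K)=\sum_{l=0}^q2^lr_{J_l}(K)^d.$$
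We have $r_{J_l}\le r_{J_l\setminus J_{l-1}}$, and the intervals $J_0,J_1\setminus J_0,\dots$ are disjoint. Hence $Ee^{c\Sigma}\le C^q$ in the Poisson limit.

Call $u$ good if $\Sigma(J_0,K)\le Aq$ for all $J_0$ and all $K$ within distance $(Aq)^{1/d}$ of $u$. This event depends on a bounded region and involves at most $CAq4^q$ pairs $(J_0,K)$. For large $A=A(d)$, it fails with limiting probability at most $2^{-q}$.

Suppose a good $u$ is lost by the rule trained on $J$. The ball $B(u,\operatorname{dist}(u,\Pi_J))$ has radius at most $(Aq)^{1/d}$ and, apart from a null set of $u$, contains a foreign pattern $z$ from $J$. Thus $\|u-z\|\le r_J(K)$ for the cube $K$ containing $z$.

Sum the lost volumes over all $J$ with weights $2^{-q}|J|$. Each foreign pattern contributes at most $2^{-q}\kappa Aq$, and their total intensity is $2^q\varepsilon(x)$. By stationarity, the weighted sum of the expected lost fractions is $\sum_{l=0}^qw_{2^ln,n}(x)$. Hence
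$$\limsup_n\sum_{l=0}^q(R_{1,2^ln}-R^*)\le\kappa AqR^*+(q+1)2^{-q}.$$
Divide by $q+1$ and let $q\to\infty$. □

## 3. Models with small risk

From now on $d\ge2$ and $L=\log(1/\varepsilon)$. Asymptotic notation refers to $\varepsilon\to0$ unless a sample size is indicated. To lower the risk, a foreign pattern $z\notin\Pi$ must be placed where its cell
$$C(z)=\{u:\|u-z\|<\operatorname{dist}(u,\Pi)\}$$
is small, $\Pi$ being the set of Bayes class patterns. The best places turn out to lie in clusters of $d+1$ points spread over $d$ different scales.

Let $\Pi$ be locally finite. For distinct $q_0,q_1\in\Pi$ with midpoint $\bar q$, put $\rho_1=\|q_1-q_0\|$. Let $\rho_2\le\dots\le\rho_{d+1}$ be the distances from $\bar q$ to the $d$ nearest other points of $\Pi$, each truncated at 1. We call $\{q_0,q_1\}$ a *pair* if $\rho_1\le2\rho_2$. Its *size* is $S=\rho_1\cdots\rho_d$.

A pair is *regular* if $\rho_i\le\rho_{i+1}/L$ for $1\le i\le d$. In that case $\rho_2,\dots,\rho_d$ are attained at points $q_2,\dots,q_d$, and $\{q_0,\dots,q_d\}$ is its *cluster*. Let $D$ be the absolute determinant of the unit vectors along $q_1-q_0,q_2-\bar q,\dots,q_d-\bar q$. Put
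$$\omega=\gamma S/D,\qquad\gamma=\frac{(d/2)^d}{d!},\qquad\beta=\frac{\kappa^d}{2\,d!\,(d-1)!}.$$
Let $m_d=E|\det(e_1,\dots,e_d)|^d$ for independent uniform unit vectors $e_i$, and define $v$ by
$$\beta m_d(v/\gamma)^dL^{d-1}=\varepsilon.\tag{3.1}$$
The intensity of a family of pairs is the expected number of their midpoints per unit volume.

**LEMMA 3.1.** *Let $\Pi$ be a unit Poisson process. If $d\log(1/w)\sim L$, the pairs with $S\le w$ have intensity $(1+o(1))\beta w^dL^{d-1}$, and so do the regular ones among them. For fixed $\theta>0$, the regular pairs with $\omega\le\theta v$ have intensity $(\theta^d+o(1))\varepsilon$.*

**PROOF.** By the Mecke formula [Last and Penrose (2017), Chapter 4], the intensity is computed by adding points $\pm x/2$ to $\Pi$ and integrating against $dx/2$. Thus $\rho_1$ is integrated against $(\kappa/2)\,d(\rho_1^d)$. Before truncation, $\kappa\rho_2^d,\kappa\rho_3^d,\dots$ are the arrival times of a unit Poisson process. The directions are independent, uniform and independent of the distances.

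On $\{\rho_d<1\}$ put $b_i=d\log(\rho_{i+1}/\rho_i)$ for $2\le i<d$ and $b_d=d\log(1/\rho_d)$. Let $\ell=d\log(1/w)$. Integration over $\rho_1\le\min(2\rho_2,w/(\rho_2\cdots\rho_d))$ leaves
$$\frac{\kappa^dw^d}2\int_{(0,\infty)^{d-1}}\min\Bigl\{1,\,2^d\exp\Bigl(\ell-\sum_{i=2}^dib_i\Bigr)\Bigr\}\exp(-\kappa e^{-b_d})\,db.$$
Rescale $b$ by $\ell$. By dominated convergence, the integral is asymptotic to the volume $\ell^{d-1}/(d!\,(d-1)!)$ of the simplex $\sum ib_i\le\ell$. Pairs with $\rho_d=1$ lead to integrals of the same form in fewer variables and contribute $O(w^dL^{d-2})$.

The asymptotics are unchanged if we require $b_i\ge2d\log L$ for all $i$ and $\sum ib_i\le\ell-d\log L$. Then $\rho_i\le\rho_{i+1}/L$ for $i<d$, and $\rho_d\le L^{-2}$. Moreover $\rho_{d+1}\ge1/L$ with conditional probability at least $1-\kappa L^{-d}$. So all but a fraction $o(1)$ of the pairs are regular.

For the last assertion, condition on $D$ and take $w=\theta vD/\gamma$. Since $D\le1$, dominated convergence and (3.1) give the result. □

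**LEMMA 3.2.** *Put $\mu(z)=|C(z)\cap B(z,1)|$. For small $\varepsilon$ the following hold, with $o(1)$ uniform in $\Pi$ and $z\notin\Pi$.*

(i) *If $\mu(z)\le v$, there is a pair with $\|z-\bar q\|<2$ and $S\le Cv$ which, if it is regular, satisfies*
$$\mu(z)\ge\min\{(1-o(1))\omega,\ \sqrt L\,S\}.$$

(ii) *The cluster of a regular pair with $D>0$ determines a point $z$ in the interior of its convex hull, called its site, with $|C(z)|\le(1+o(1))\omega$.*

**PROOF.** We first record two volume estimates. List $\Pi$ as $p_0,p_1,\dots$ by distance from $z$, and let $e_i$ be the unit vector along $p_i-z$. If $0<a_1\le\dots\le a_d$ and $a_i\le\|p_i-z\|$, then
$$|C(z)\cap B(z,a_d)|\ge c\,a_1\cdots a_d.\tag{3.2}$$
Indeed, $C(z)-z$ contains the half $\langle x,e_0\rangle\le0$ of the symmetric set
$$\{x:\|x\|<a_d/2,\ |\langle x,e_i\rangle|<a_i/2\text{ for }1\le i<d\}.$$
Slabs of width $a_i/2$ perpendicular to the $e_i$ cut $B(0,a_d/4)$ into at most $\prod_{1\le i<d}(2a_d/a_i)$ pieces. The symmetric set contains a translate of each piece, and the largest piece gives (3.2).

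Next let $z=\sum_{i=0}^d\lambda_iq_i$ be interior to the convex hull of a cluster, with $\lambda_i>0$ and $\sum\lambda_i=1$. Let $C_0$ be its cell relative to the cluster alone. Then
$$|C_0|=\frac{\bigl(\sum_i\lambda_i\|q_i-z\|^2\bigr)^d}{2^d\,d!\,SD\prod_{i=0}^d\lambda_i}.\tag{3.3}$$
To see this, put $\tau_i(u)=\lambda_i(\|u-q_i\|^2-\|u-z\|^2)$. These affine functions have the constant sum $\sum\lambda_i\|q_i-z\|^2$, and $C_0$ is the set where all are positive. So $(\tau_1,\dots,\tau_d)$ maps $C_0$ onto a standard simplex dilated by that sum. Its Jacobian is $2^d\prod_{i=0}^d\lambda_i$ times $|\det(q_i-q_0)_{i\ge1}|=SD$.

(i) Put $s_i=\min(1,\|p_i-z\|)$. By (3.2), $\mu(z)\ge cs_1\cdots s_d$, so $s_1<1$. Let $q_0=p_0$ and let $q_1$ be a nearest neighbor of $p_0$ in $\Pi$. The triangle inequality shows that they form a pair, with $\|z-\bar q\|\le2s_1$ and $\rho_i\le3s_i$ for all $i$. Thus $S\le Cv$.

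Suppose the pair is regular and $\mu(z)\le\sqrt L\,S$. Then $s_1\le C\sqrt L\rho_1$, so
$$\|z-\bar q\|\le C\rho_2/\sqrt L.\tag{3.4}$$
By (3.2) with $a_i=\rho_i/3$, the set $K=C(z)\cap B(z,\rho_d/3)$ has volume at least $cS$.

Suppose $C(z)$ contained a point $u$ with $\|u-z\|=\rho_{d+1}/4$. Take points $u'$ at spacing $\rho_d$ on the segment from $z$ to $u$. The sets $(K+u')/2$ would be at least $L/4$ disjoint subsets of $C(z)\cap B(z,1)$. This gives $\mu(z)\ge cLS$, a contradiction. Hence $C(z)\subset B(z,\rho_{d+1}/4)$.

By (3.4), points outside the cluster impose no constraint on the cell within $B(z,\rho_{d+1}/3)$. By convexity, $C(z)$ is therefore the cell relative to the cluster alone. It is bounded, so $z$ is interior to the convex hull of the cluster, and $\mu(z)$ is given by (3.3). Finally, (3.4) and the arithmetic–geometric mean inequality give
$$\sum_i\lambda_i\|q_i-z\|^2\ge(1-o(1))\Bigl(\lambda_0\lambda_1\rho_1^2+\sum_{i=2}^d\lambda_i\rho_i^2\Bigr)\ge(1-o(1))\,d\Bigl(S^2\prod_{i=0}^d\lambda_i\Bigr)^{1/d}.$$
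Substitution in (3.3) yields $\mu(z)\ge(1-o(1))\omega$.

(ii) Choose $\lambda_i=\rho_1^2/(4\rho_i^2)$ for $i\ge2$, and divide the remaining weight equally between $\lambda_0$ and $\lambda_1$. Then
$$\sum_i\lambda_i\|q_i-z\|^2\le\sum_i\lambda_i\|q_i-\bar q\|^2\le d\rho_1^2/4,\qquad\prod_i\lambda_i=(1-o(1))(\rho_1^2/4)^d/S^2.$$
Now use $C(z)\subset C_0$ and (3.3). □

**THEOREM 3.1.** *Fix $d\ge2$. Take the infimum over all two-class CWIMs in $\mathbb R^d$ whose noise level equals $\eta$ almost surely, so that $R^*=\eta$. As $\eta\to0$,*
$$\inf\ \liminf_n\,(R_{1,n}-\eta)\sim c_d\,\frac{\eta^{1+1/d}}{(\log(1/\eta))^{1-1/d}},$$
*where*
$$c_d=\frac d{d+1}\,\frac{(d/2)^d}{\kappa\,d!}\Bigl(\frac{2\,d!\,(d-1)!}{m_d}\Bigr)^{1/d}.$$
*This is attained asymptotically in the flat model, with any prescribed class sequence satisfying* (c).

**PROOF.** Put $\varepsilon=\eta/(1-\eta)$. By (3.1), the asserted quantity is asymptotic to $\frac d{d+1}\varepsilon v$.

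*The lower bound.* In the local picture at time 1, let $\Pi$ be the Bayes class patterns and let $W$ be a large cube. Let $F$ be the set of foreign patterns $z$ with $B(z,1)\subset W$ and no other foreign pattern within distance 4. The sets $C(z)\cap B(z,1)$, $z\in F$, are disjoint and lost. So the lost volume is at least
$$v\,\#F-\sum_{z\in F}(v-\mu(z))_+.$$
Lemma 3.2(i) assigns distinct pairs to the $z\in F$ with $\mu(z)\le v$. The last sum is therefore at most the sum $\Phi$, over all pairs with midpoint within distance 2 of $W$, of
$$v1_{\{\text{irregular},\,S\le Cv\}}+v1_{\{S\le v/\sqrt L\}}+\bigl(v-(1-o(1))\omega\bigr)_+1_{\{\text{regular}\}}.$$

Now $\#F$ is bounded by a constant $K_W$, so $\Phi$ may be truncated at $vK_W$. Both $\#F$ and the truncated $\Phi$ are bounded local functions of a single class. Their expectations thus converge by Lemma 2.1(ii), whatever the coupling.

As $W$ grows, the limit of $E\#F/|W|$ is $(1-o(1))\varepsilon$. By Lemma 3.1, the first two terms of $\Phi$ contribute $o(\varepsilon v)$ per unit volume, and the third contributes
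$$(1+o(1))\,\varepsilon v\int_0^1\theta^d\,d\theta.$$
The expected lost fraction is therefore at least $(\frac d{d+1}-o(1))\varepsilon v$. Since $\int|g_1-g_2|=1-2\eta$, Lemma 2.1(i) gives the lower bound.

*A coupling of Poisson processes.* Let $\Pi$ be a unit Poisson process. By Lemma 3.1 and continuity, there is $\theta=1+o(1)$ for which the regular pairs with $\omega\le\theta v$ have intensity exactly $\varepsilon$. Let $\Psi$ be the stationary process of their sites. By Lemmas 3.1 and 3.2(ii), the expected total volume of their cells, per unit volume, is at most
$$(1+o(1))\,\varepsilon v\int_0^1s\,d(s^d)=\Bigl(\frac d{d+1}+o(1)\Bigr)\varepsilon v.\tag{3.5}$$

We show that $\Psi$ is nearly Poisson. Its restriction to a set depends only on the points of $\Pi$ within distance 2 of that set. Distinct regular pairs have disjoint clusters. Indeed, if two clusters meet, both lie within $3\rho_d$ of the midpoint of the one with the larger $\rho_d$. As $\rho_{d+1}\ge L\rho_d$, they coincide, and the pair consists of the two closest points of its cluster.

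Let $\varepsilon'$ be the intensity of $(d+1)$-subsets of $\Pi$ that would produce a point of $\Psi$ if no other points were present. Such a subset does produce one when $B(\bar q,1)$ is otherwise empty, so $\varepsilon'\le e^\kappa\varepsilon$. By disjointness and the Mecke formula, the second factorial moment density of $\Psi$ is at most $e^{2\kappa}\varepsilon^2$.

We use Theorem 2 of Arratia, Goldstein and Gordon (1989) in the following form. Suppose each of finitely many indicators $I_\alpha$ is independent of the family of those outside a neighborhood $\mathcal N_\alpha\ni\alpha$. Then their joint law is within total variation distance
$$4\sum_\alpha\Bigl(\sum_{\alpha'\in\mathcal N_\alpha}EI_\alpha\,EI_{\alpha'}+\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}EI_\alpha I_{\alpha'}\Bigr)$$
of that of independent Poisson variables with the same means.

Take a cube $W_0$ of volume $V=\varepsilon^{-5/4}$. Apply the bound to the indicators that $\Psi$ meets the dyadic subcubes of $W_0$, with neighborhoods of radius 4, and let the mesh tend to 0. It follows that $\Psi\cap W_0$ is within $CV\varepsilon^2=C\varepsilon^{3/4}$ of a Poisson process $\Xi$ of intensity $\varepsilon$ on $W_0$. Couple the two maximally, using fresh randomness on failure. Then $\Xi$ avoids $\Pi$ almost surely.

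Do this in a periodic array of translates of $W_0$ separated by gaps of width 4, and fill the gaps with an independent Poisson process of intensity $\varepsilon$. The pieces are independent, so $\Xi$ is exactly Poisson on $\mathbb R^d$. Hölder's inequality with exponents 9 and $9/8$ bounds the expected number of points on the failure event. Including the gaps, the points of $\Xi\setminus\Psi$ have mean intensity at most
$$C\varepsilon(\varepsilon^{2/3}+V^{-1/d}).$$

Define $\rho$ by $\kappa\rho^d=2L$. Locations farther than $\rho$ from $\Pi$ make up an expected fraction $\varepsilon^2$ of space. Among the other locations, each point of $\Xi\setminus\Psi$ captures volume at most $2L$. Since $d\ge2$ and $v\asymp\varepsilon^{1/d}L^{1/d-1}$,
$$\varepsilon^2+C\varepsilon L(\varepsilon^{2/3}+\varepsilon^{5/(4d)})=o(\varepsilon v).$$
With (3.5), the expected fraction of space closer to $\Xi$ than to $\Pi$ is at most $(\frac d{d+1}+o(1))\varepsilon v$.

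*The training sequence.* For each $l\ge2$ take an independent copy of $(\Pi,\Xi)$, restrict it to a cube of volume $l!$, and rescale to $[0,1]^d$. List the points of each process in random order and continue both lists with fresh uniform points. Each list is then i.i.d. uniform. Use their initial segments as $\xi_i$, $(l-1)!<i\le l!$, and $\zeta_i$, $\varepsilon(l-1)!<i\le\varepsilon l!$. Draw $\xi_1$ independently.

Both $\xi$ and $\zeta$ are i.i.d., and all points are distinct. At $N=l!$ the two samples differ from the $l$th Poisson samples in $o_P(N)$ points, and the effect of the boundary vanishes as $l\to\infty$. Lemma 2.2 completes the proof. □

**EXAMPLE.** In the plane, $\kappa=\pi$ and $m_2=1/2$. At constant noise level $\eta\to0$, Theorem 1.1 gives a limiting excess risk asymptotic to $\eta$. If only independence between the classes is removed, the limit points of the excess risk, over all CWIMs, have infimum and supremum asymptotic to
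$$\frac{2\sqrt2}{3\pi}\,\frac{\eta^{3/2}}{\sqrt{\log(1/\eta)}}\qquad\text{and}\qquad\frac14\,\eta\log\frac1\eta.$$

Condition (d) cannot simply be omitted from Theorem 3.1. In the flat model with i.i.d. classes, take $\zeta_i=\xi_i$ and resolve equal distances in favor of the earlier index, which is allocation rule (1) of Holst and Irle. All but finitely many class 2 patterns then repeat an earlier class 1 pattern and are never used, so the risk converges to $R^*$.
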